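\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,esint}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}

\title{Generic microphase separation for Stokes--Cahn--Hilliard--Oono equations with regular potential in large containers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We describe the final states of the Cahn--Hilliard--Oono equation with quartic potential, alone or coupled to the Stokes equations through the force derived from its full free energy. The Oono coefficient $\alpha$ is small and the container is large. The mean of the order parameter equals the value $m\in(-1,1)$ favoured by the Oono term, with $|m|\ne1/\sqrt3$. For an open and dense set of initial data, the solution converges either to the homogeneous state or to a pattern in which every ball of radius $r$ contains both phases, nearly in the proportions of the lever rule. In two dimensions $r=\alpha^{-1/3}|\log\alpha|$, and the exponent is optimal. In three dimensions $r=o(\alpha^{-1/2})$. In particular, one nucleus of fixed size generically fills an arbitrarily large container of metastable mixture with a fine pattern. The main step is a dichotomy for all stable equilibria, which requires neither minimality nor an energy bound.
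\end{abstract}

\section{Introduction}
This article studies the patterns in which a mixture of two incompressible fluids with long range interactions comes to rest. In a smooth bounded domain $\Omega\subset\R^n$ $(n=2,3)$ we consider
\begin{subequations}\label{P}
\begin{align}
&\partial_tv-\mu\Delta v+\nabla p=-\lambda u\nabla(w+\psi)+\theta,\quad\nabla\cdot v=0&&\text{in }(0,\infty)\times\Omega,\label{Pa}\\
&\partial_tu+v\cdot\nabla u+\alpha(u-m)=\Delta w,\quad w=-\Delta u+f(u)&&\text{in }(0,\infty)\times\Omega,\\
&-\Delta\psi=\alpha(u-m),\quad\textstyle\int_\Omega\psi\,dx=0&&\text{in }(0,\infty)\times\Omega,\\
&v=0,\quad\nabla u\cdot\vec n=\nabla w\cdot\vec n=\nabla\psi\cdot\vec n=0&&\text{on }(0,\infty)\times\partial\Omega,\\
&v(0)=v_0,\quad u(0)=u_0&&\text{in }\Omega.
\end{align}
\end{subequations}
We call this system $(\mathcal P)$. Deleting \eqref{Pa} and putting $v=0$ gives the Cahn--Hilliard--Oono equation, which we call $(\mathcal P_0)$.

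Here $v$ is the velocity, $u$ the order parameter, $w$ the local chemical potential and $\theta$ a control that acts for a finite time. We take $f=F'$ with $F(u)=\frac14(u^2-1)^2$, and $u_0$ has mean $m$. The free energy is the Ohta--Kawasaki functional
\[
E(u)=\int_\Omega\Big(\frac12|\nabla u|^2+F(u)\Big)dx+\frac\alpha2\|u-m\|_{-1}^2,\qquad
\|\zeta\|_{-1}=\sup_{\|\nabla\chi\|_{L^2}\le1}\int_\Omega\zeta\chi\,dx,
\]
whose variational derivative is $w+\psi$. With $m=0$ and without $\psi$ in \eqref{Pa}, these are the state equations of the control problem studied by Kundu \cite{Kundu}. We keep the long range force $-\lambda u\nabla\psi$ because it makes the energy decrease, and our results for the coupled system depend on it.

Two predictions about the Oono term have a long history. The first is that it stops coarsening at the length $\alpha^{-1/3}$ \cite{OB,LG,CEF}, far below the reaction--diffusion length $\alpha^{-1/2}$. The second concerns the metastable range $1/\sqrt3<|m|<1$, where $u\equiv m$ is linearly stable. There a growing nucleus is expected to lose its shape and to branch or divide until a pattern fills the container \cite{Muratov}. The same instability underlies a model of protocells \cite{Zwicker,GLNS}.

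The length $\alpha^{-1/3}$ has been established for global minimizers. In \cite{Muller}, M\"uller treats one dimension, and in \cite{Choksi}, Choksi finds the scaling of the minimal energy. In \cite{ACO}, Alberti, Choksi and Otto prove that minimizers of the sharp interface energy are uniformly distributed at this scale, and Spadaro \cite{Spadaro} extends this to diffuse interfaces. These proofs compare the minimizer with distant competitors, so they do not apply to the limit of a trajectory. The second variation, and the stability of particular shapes, are studied in \cite{RW,CS,AFM}. For the evolution, attractors and long time behaviour are studied in \cite{Mir,BGM}. To our knowledge, neither prediction has been proved for the evolution, or for general local minimizers.

We measure the fineness of a pattern by
\begin{equation}\label{sigma}
\sigma_r(u)=\sup_{x\in\overline\Omega}\bigg\{\Big|\fint_{\Omega\cap B_r(x)}u\,dy-m\Big|+\fint_{\Omega\cap B_r(x)}|1-u^2|\,dy\bigg\}.
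\end{equation}
If $\sigma_r(u)$ is small, then in every ball of radius $r$ the phases $u\approx\pm1$ occupy fractions close to $(1\pm m)/2$. Given a tolerance $\kappa\in(0,1)$, put
\begin{equation}\label{r}
r=\alpha^{-1/3}|\log\alpha|\quad\text{if }n=2,\qquad r=\kappa\,\alpha^{-1/2}\quad\text{if }n=3.
\end{equation}
Let $|m|<1$ with $|m|\neq1/\sqrt3$, let $\alpha$ be small, and let $\Omega$ be a dilation of a fixed domain by a factor that is large depending on $\alpha$. We prove that \emph{every stable equilibrium other than $u\equiv m$ satisfies $\sigma_r(u)<\kappa$} (Theorem \ref{T4}). We deduce that \emph{for an open and dense set of initial data the solution converges to $m$ or to a state with $\sigma_r<\kappa$} (Theorem \ref{T5}). This gives the upper bound in the first prediction in the plane, up to a logarithm. It also gives the space filling in the second prediction in both dimensions (Corollary \ref{nucleus}). We do not reach the exponent $1/3$ for $n=3$, and we do not determine the topology of the pattern.

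The mechanism is the one found formally by Muratov \cite{Muratov}: an interface in a strong field $\nabla w$ buckles. We observe that the unstable orientation is forced at a point where $|\nabla w|$ is largest. The difficulty is that arbitrarily many transition layers may cluster there, and the nonlocal term penalizes their joint motion. In the plane we construct a test function that moves a single layer, however close its neighbours are. This avoids the Toda system by which Wang and Wei \cite{WW} analyse clustering layers of the Allen--Cahn equation.

The paper is organized as follows. In Section 2 we show that solutions converge and that generic limits are stable. Section 3 contains the estimates for stable equilibria and the main results.

\section{Well-posedness of $(\mathcal P)$ and its limit states}
We write $\|\cdot\|$ for the $L^2$ norm and $a^\pm=\max(\pm a,0)$. Let $\mathcal H$ and $\mathcal V$ be the closures of the smooth, compactly supported solenoidal fields in $L^2(\Omega)^n$ and $H^1_0(\Omega)^n$. Let $P$ be the Leray projector and $A$ the Stokes operator. Set
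\[
X=\mathcal V\times\{\varphi\in H^3(\Omega):\nabla\varphi\cdot\vec n=0,\ \textstyle\int_\Omega\varphi=0\},\qquad
Y=\mathcal H\times\{\varphi\in H^1(\Omega):\int_\Omega\varphi=0\}.
\]
We use the following assumptions:
\begin{enumerate}
\item[(A1)] $\Omega=\Lambda\Omega_0$, where $\Lambda\ge1$ and $\Omega_0\subset\R^n$, $n\in\{2,3\}$, is smooth, bounded and connected.
\item[(A2)] $\mu,\lambda>0$, $0<\alpha\le\frac14$, $|m|<1$ and $f'(m)\ne0$.
\item[(A3)] $\theta\in L^2(0,T;\mathcal H)$, and $\theta=0$ for $t>T$.
\item[(A4)] $(v_0,u_0-m)\in X$.
\end{enumerate}
All statements and proofs apply to $(\mathcal P_0)$ after the velocity component is deleted. The methods of this section are standard, cf.\ \cite{Henry,Simon}.

\subsection{Global solutions and basic properties}
\begin{definition}
An \emph{equilibrium} is a smooth solution $(u,w)$ of
\begin{equation}\label{eq}
-\Delta u+f(u)=w,\qquad\Delta w=\alpha(u-m)
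\end{equation}
in $\Omega$ with homogeneous Neumann conditions. It is \emph{stable} if
\begin{equation}\label{stable}
Q(\zeta)+\alpha\|\zeta\|_{-1}^2\ge0,\qquad\text{where }Q(\zeta)=\int\big(|\nabla\zeta|^2+f'(u)\zeta^2\big)\,dx,
\end{equation}
for all $\zeta\in H^1(\Omega)$ of mean zero.
\end{definition}
Every local minimizer of $E$ among functions of mean $m$ is a stable equilibrium.

\begin{thm}\label{T1}
Let (A1)--(A4) hold. Then $(\mathcal P)$ has a unique global strong solution $Z=(v,u-m)\in C([0,\infty);X)$, and $Z(t)$ is a $C^1$ function of $Z(0)$. As $t\to\infty$, $Z(t)$ converges in $X$ to $(0,u_\infty-m)$, where $u_\infty$ is an equilibrium.
\end{thm}
\begin{proof}
Step 1: The system reads $Z'+\mathbb AZ=\mathbb B(Z)+(\theta,0)$. Here $\mathbb A=\operatorname{diag}(\mu A,\Delta^2)$, with the Neumann Laplacian, is positive and self-adjoint in $Y$, it has compact inverse, and $D(\mathbb A^{1/2})=X$. The map
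\[
\mathbb B(Z)=\big(\lambda P[(\psi-\Delta u)\nabla u],\ \Delta f(u)-v\cdot\nabla u-\alpha(u-m)\big)
\]
is a continuous polynomial from $X$ to $Y$. The contraction principle in $L^2(D(\mathbb A))\cap H^1(Y)$ gives a unique local solution with $C^1$ dependence on the datum. It continues as long as $\|Z\|_X$ is bounded.

Step 2: Put $\mathcal E=\frac1{2\lambda}\|v\|^2+E(u)$ and $\mathcal D^2=\frac\mu\lambda\|\nabla v\|^2+\|\nabla(w+\psi)\|^2$. Testing with $v/\lambda$ and $w+\psi$ gives
\begin{equation}\label{energy}
\mathcal E'+\mathcal D^2=\lambda^{-1}(\theta,v).
\end{equation}
Hence $u$ is bounded in $H^1$ and $\mathcal D$ is square integrable. Moreover, $\|\Delta u\|^2\le(\nabla w,\nabla u)+\|\nabla u\|^2\le C(1+\mathcal D)$. Test with $\Delta^2u$, and use $\|\Delta f(u)\|\le C(1+\|u\|_\infty^2)\|u\|_{H^2}$ and Agmon's inequality. This yields
\[
\frac d{dt}\|\Delta u\|^2+\|\Delta^2u\|^2\le C\big(1+\|\Delta u\|^2+\|\nabla v\|^2\big)\big(1+\|\Delta u\|^2\big).
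\]
By the uniform Gronwall lemma, $u$ is bounded in $H^2$, and the integrals of $\|Z\|_X^2$ over unit time intervals are bounded. Now $\|\mathbb B(Z)\|_Y\le C(1+\|Z\|_X^2)$, so that $\frac d{dt}\|Z\|_X^2\le C(1+\|Z\|_X^2)^2+C\|\theta\|^2$. The same lemma bounds $Z$ in $X$ for all time. Duhamel's formula then bounds $Z$ in $D(\mathbb A^{3/4})$ for $t\ge T+1$, so the orbit is precompact in $X$.

Step 3: By \eqref{energy}, every limit point has the form $(0,u_*-m)$ with an equilibrium $u_*$, and $\mathcal E\downarrow E(u_*)$ for $t\ge T$. On the $H^1$ functions of mean $m$, the functional $E$ is analytic and its Hessian is Fredholm. The \L ojasiewicz--Simon inequality \cite{Simon,Chill} therefore gives $|E(u)-E(u_*)|^{1-\vartheta}\le C\|E'(u)\|_{(H^1)^*}$ near $u_*$, for some $\vartheta\in(0,\frac12]$. While $u$ is near $u_*$ and $\mathcal E>E(u_*)$, we obtain
\[
-\frac d{dt}\big(\mathcal E-E(u_*)\big)^\vartheta\ge c\,\mathcal D\ge c\,\|\partial_tu\|_{(H^1)^*}.
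\]
Together with precompactness, this shows that the orbit is eventually trapped near $u_*$ and converges to it.
\end{proof}

\begin{thm}\label{T2}
Let (A1)--(A3) hold. Then $u_\infty$ is stable for a residual set of data in $X$.
\end{thm}
\begin{proof}
Step 1: Let $S_0$ be the solution map at time $T$, and $S$ the time one map for $\theta=0$. Their derivatives have dense range. Indeed, use the triple $D(\mathbb A)\subset X\subset Y$. After reversal of time, a solution $\gamma$ of the adjoint linearized equation satisfies $\|\gamma'+\mathbb A\gamma\|_X\le C\|\mathbb A^{1/2}\gamma\|_X$. By backward uniqueness \cite{BT}, it cannot vanish at the final time unless it vanishes identically.

Step 2: Let $u_*$ be an equilibrium that is not stable, and put $Z_*=(0,u_*-m)$. Let $\mathcal L$ be the operator of the form \eqref{stable} on the $L^2$ functions of mean zero. For a solution $(v,\varphi)$ of the system linearized at $Z_*$, the quantity $I=\lambda^{-1}\|v\|^2+(\mathcal L\varphi,\varphi)$ satisfies $I'\le-2\|\nabla\mathcal L\varphi\|^2$. Since $\mathcal L$ has discrete spectrum, $-I\le C\|\mathcal L\varphi\|^2\le C\|\nabla\mathcal L\varphi\|^2$. Thus $-I$ grows exponentially if $I(0)<0$. Hence the compact operator $DS(Z_*)$ has spectral radius larger than one.

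Step 3: Let $\Pi\neq0$ be its spectral projection for the eigenvalues of modulus larger than one. Choose adapted norms and a small closed ball $U$ centred at $Z_*$. If two forward orbits stay in $U$, their initial points satisfy
\[
\|\Pi(Z_1-Z_2)\|\le\|(1-\Pi)(Z_1-Z_2)\|.
\]
Otherwise the reverse inequality would persist, and its left side would grow geometrically. The set of data with $S^jS_0Z\in U$ for all $j\ge k$ is closed. At an interior point of this set, $D(S^kS_0)$ would take values in the above cone, contrary to Step 1. So the set is nowhere dense. The interiors of countably many balls $U$ cover all equilibria that are not stable, and Theorem \ref{T1} completes the proof.
\end{proof}

\section{Microphase separation}
Throughout this section (A1)--(A2) hold, $R=\alpha^{-1/2}$ and $L=|\log\alpha|$.

\subsection{Study of the stationary system}
\begin{lemma}\label{bounds}
Let $(u,w)$ be an equilibrium, or a bounded solution of \eqref{eq} in $\R^n$. Then $|u|\le2$ and $|w|\le6$. If $f'(u)\ge2\sqrt\alpha$ everywhere, then $u\equiv m$.
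\end{lemma}
\begin{proof}
Put $a=\sqrt\alpha$, $y=w-au$ and $g(s)=f(s)-2as+am$. Then
\[
-\Delta y+ay=ag(u),\qquad-\Delta u+g(u)+a(u-m)=y.
\]
For $U=\sup u$, the maximum principle gives $g(U)+a(U-m)\le\sup y\le\sup g(u)$. Hence $U\le m$ whenever $g(u)\le g(U)$ everywhere. This condition would hold if $U\ge2$, so $U<2$ and $w\le g(2)+2a\le6$. It also holds if $f'(u)\ge2a$. The lower bounds follow by changing the signs of $u$, $w$ and $m$.
\end{proof}

Let $k(x)=\log(R/|x|)$ if $n=2$ and $k(x)=1/|x|$ if $n=3$. We use stability only through the inequality
\begin{equation}\label{LS}
Q(\zeta)\ge-C_0\,\alpha N(\zeta),\qquad N(\zeta)=\iint k(x-y)|\zeta(x)||\zeta(y)|\,dx\,dy,
\end{equation}
for Lipschitz functions $\zeta$ whose support has diameter at most $R/2$.

\begin{lemma}\label{local}
There is $C_0=C_0(n)$ such that, if $\Lambda$ is large depending on $\alpha$ and $\Omega_0$, every stable equilibrium satisfies \eqref{LS} with the integrals taken over $\Omega$.
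\end{lemma}
\begin{proof}
The support of $\zeta|_\Omega$ lies in the closure of a subdomain $\Omega'\subset\Omega$ that is a $2$-bi-Lipschitz image of a cube of side $10R$. Choose $b\in C_c^\infty(\Omega')$ that vanishes on this support, with $\int b=1$ and $|b|+|\nabla b|\le CR^{-n}$. The potential estimate of \cite[Lemma 7.16]{GT} gives
\[
\Big|\chi(y)-\int b\chi\Big|\le C\int_{\Omega'}|x-y|^{1-n}|\nabla\chi(x)|\,dx\qquad\text{for a.e. }y\in\Omega'.
\]
Also $\int_{\Omega'}|x-y|^{1-n}|x-y'|^{1-n}dx\le Ck(y-y')$ for $|y-y'|\le R/2$. By the Cauchy--Schwarz inequality, $\hat\zeta=\zeta-b\int\zeta$ therefore satisfies $\|\hat\zeta\|_{-1}^2\le CN(\zeta)$. Finally, $Q(\hat\zeta)\le Q(\zeta)+CR^{-n}(\int\zeta)^2\le Q(\zeta)+C\alpha N(\zeta)$. Apply \eqref{stable} to $\hat\zeta$.
\end{proof}

Let $\cS_\alpha$ be the set of bounded solutions of \eqref{eq} in $\R^n$ that satisfy \eqref{LS}. It is invariant under rigid motions and closed under local limits. By Lemma \ref{bounds} and interior estimates, each derivative of $u$ is bounded uniformly in $\alpha$, and
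\begin{equation}\label{trivial}
|\nabla w|\le C\sqrt\alpha.
\end{equation}
Where $\nabla u\ne0$, put $\nu=\nabla u/|\nabla u|$ and $\cA=|\nabla u||\nabla\nu|$. Elsewhere put $\cA=0$. For a unit vector $\xi$ we have
\begin{equation}\label{lin}
-\Delta\partial_\xi u+f'(u)\partial_\xi u=\partial_\xi w.
\end{equation}
Let $\rho=(\partial_1u)^-$, and let $\eta$ be Lipschitz with compact support. Testing \eqref{lin} gives
\begin{align}
Q(\rho\eta)&=\int\rho^2|\nabla\eta|^2-\int\rho\,\eta^2\partial_1w,\label{Qrho}\\
Q(|\nabla u|\eta)&=\int|\nabla u|^2|\nabla\eta|^2-\int\cA^2\eta^2+\int\eta^2\nabla u\cdot\nabla w.\label{SZ}
\end{align}
The second identity is that of Sternberg and Zumbrun \cite{SZ}.

Let $\cK$ be the set of pairs $(u,c)$ with $|u|\le2$ and a constant $|c|\le6$, such that $-\Delta u+f(u)=c$ in $\R^n$ and $Q\ge0$ on test functions. It is compact in $C^\infty_{loc}$. If $\alpha\to0$, any translates of elements of $\cS_\alpha$ have a subsequence that converges in $C^\infty_{loc}$ to an element of $\cK$.

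The next lemma is essentially known. See \cite{Dancer} for $n=2$ and \cite{LWWW} for $c\neq0$. The vanishing of the energy density goes back to Villegas. We give a proof for completeness. Put $q(s)=\tanh(s/\sqrt2)$.

\begin{lemma}\label{AC}
Let $(u,c)\in\cK$.
\begin{enumerate}
\item[(i)] If $\cA=0$ on a ball, then either $u$ is a constant with $f'(u)\ge0$, or $c=0$ and $u=q(\xi\cdot x-s_0)$ with $|\xi|=1$.
\item[(ii)] The same conclusion holds if $n=2$ or $c\ne0$.
\item[(iii)] As $\varrho\to\infty$, $\fint_{B_\varrho}|\nabla u|\to0$ uniformly on $\cK$, and $\fint_{B_\varrho}|1-u^2|\to0$ uniformly on $\cK\cap\{c=0\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) A stable constant has $f'(u)\ge0$. If $u$ is not constant, then $\nu$ is constant on an open set. By analyticity $u=g(\xi\cdot x)$, and $g$ is stable on the line. Suppose that $g'$ has a zero, and let $J$ be a component of $\{g'\neq0\}$. Then $g'1_J\in H^1(\R)$ and $Q(g'1_J)=0$. So this function minimizes $Q$ and solves the linearized equation on $\R$, which is impossible because it vanishes on an interval. Thus $g$ is monotone and joins two roots of $f=c$ at which $F(s)-cs$ has the same value. This forces $c=0$ and the stated profile.

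(ii) By \eqref{SZ}, $\int\cA^2\eta^2\le\int|\nabla u|^2|\nabla\eta|^2$. For $n=2$, a logarithmic cutoff gives $\cA=0$. Let $n=3$ and, by symmetry, $c>0$.

Suppose first that $c\ge2/(3\sqrt3)$. Since $u$ is at most the largest root of $f=c$, we have $-\Delta u\ge0$. Testing with $(2-u)\eta^2$ gives $\int_{B_\varrho}|\nabla u|^2\le C\varrho$, and again $\cA=0$.

For smaller $c$, choose $a>0$ below the values of $f'$ at the two outer roots, and put $W=\{f'(u)\le a\}$. By (i), compactness and Fatou's lemma, $\int_{B_1(x)}\cA^2$ has a positive lower bound for $x\in W$. Take $\eta=e^{-\tau|x|}$ with $\tau\le1$. Using \eqref{SZ} for both terms, we get
\[
a\int|\nabla u|^2\eta^2\le\int f'(u)|\nabla u|^2\eta^2+C\int_W\eta^2\le C\tau^2\int|\nabla u|^2\eta^2.
\]
For small $\tau$ this gives $\nabla u=0$.

(iii) Let $g$ be either integrand, and let $\delta>0$. For the solutions in (i), the average of $g$ on any ball of radius $\varrho_1$ is at most $C/\varrho_1$. By compactness there are $\varrho_1$ and $\delta'>0$ such that $\int_{B_1(x)}\cA^2\le\delta'$ implies $\fint_{B_{\varrho_1}(x)}g\le\delta$. Since $\int_{B_{\varrho+1}}\cA^2\le C\varrho^{n-2}$, averaging over $x$ gives $\fint_{B_\varrho}g\le\delta+C/(\delta'\varrho^2)+C\varrho_1/\varrho$.
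\end{proof}

By (iii), compactness and averaging, we have, uniformly on $\cS_\alpha$,
\begin{equation}\label{sparse}
\sup_x\fint_{B_\varrho(x)}|\nabla u|\to0\qquad\text{as }\alpha\to0\text{ and }\varrho\to\infty.
\end{equation}

\subsection{Estimates of the chemical potential}
We consider sequences $\alpha\to0$ and $(u,w)\in\cS_\alpha$, and put $M=\|\nabla w\|_\infty$. After replacing each solution by a rotated limit of its translates, we may assume that
\begin{equation}\label{normal}
\nabla w(0)=Me_1.
\end{equation}

\begin{lemma}\label{maxpoint}
Assume \eqref{normal} and $\alpha^{2/3}=o(M)$. Then $\nabla w=Me_1+o(M)$ on $B_\varrho$ whenever $\varrho=o(\alpha^{-1/3})$. Moreover, $\sup_{B_1}\rho\ge cM$ for small $\alpha$.
\end{lemma}
\begin{proof}
On the ball of radius $\alpha^{-1/3}$, split $w$ into a harmonic function and a function with zero boundary values. As $|\Delta w|\le3\alpha$, we get $|\nabla w-Me_1|\le C(\alpha^{2/3}+M\varrho\alpha^{1/3})$ on $B_\varrho$.

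The function $\partial_1w$ is largest at $0$, so $\alpha\,\partial_1u(0)=\Delta\partial_1w(0)\le0$. Put $a=\sup_{B_1}\rho$ and $z=\partial_1u+a$. Since $-1\le f'(u)\le11$, \eqref{lin} gives $z\ge0$ and $-\Delta z+11z\ge M/2-a$ in $B_1$. If $a\le M/4$, it follows that $a\ge z(0)\ge cM$.
\end{proof}

\begin{lemma}\label{three}
If $n=3$, then $M=o(\sqrt\alpha)$.
\end{lemma}
\begin{proof}
Suppose that $M\ge c\sqrt\alpha$ along a subsequence, and assume \eqref{normal}. Put $\varrho=\alpha^{-3/10}$ and $\ell=KM^{-1/2}$ with a constant $K$. For $B_{2\ell}(x)\subset B_\varrho$, let $\eta$ be a standard cutoff between $B_\ell(x)$ and $B_{2\ell}(x)$. By symmetry of the kernel and \eqref{sparse},
\[
N(\rho\eta)\le\Big(\sup_y\int_{B_{4\ell}(y)}\frac{|\nabla u(y')|}{|y-y'|}\,dy'\Big)\int\rho\eta^2=o(\ell^2)\int\rho\eta^2.
\]
Since $\alpha\ell^2=O(M)$, \eqref{LS}, \eqref{Qrho} and Lemma \ref{maxpoint} give
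\[
\int_{B_\ell(x)}\rho\le\frac C{K^2}\int_{B_{2\ell}(x)}\rho\le\frac12\sup_{|x'-x|\le2\ell}\int_{B_\ell(x')}\rho,
\]
once $K$ is fixed large. Starting at $x=0$, we can iterate this at least $c\alpha^{-1/20}$ times. As $\rho$ is uniformly Lipschitz, $\sup_{B_1}\rho=o(M)$. This contradicts Lemma \ref{maxpoint}.
\end{proof}

\begin{lemma}\label{two}
Let $n=2$. If \eqref{normal} holds and $w(0)\to0$, then $M=O\big((\alpha L)^{2/3}\big)$.
\end{lemma}
\begin{proof}
Suppose that $\alpha L=o(M^{3/2})$ along a subsequence. We work in $B_{\alpha^{-1/3}}$, where $w\to0$ by \eqref{trivial}. All terms $o(1)$ below are uniform in the points considered.

By Lemma \ref{AC}(ii), on every ball of fixed radius $u$ is asymptotic in $C^\infty$ to $\pm1$ or to a planar profile. Thus $\Gamma=\{u=0\}$ consists of smooth curves of curvature $o(1)$. Within any fixed distance of one of its points, $\Gamma$ is a single arc and $\nu$ varies by $o(1)$. Points with $|u|\le0.9$ lie within distance $5/2$ of $\Gamma$, and $f'(u)\ge1$ at all other points.

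We also use the following comparison. If $0\le z\le C$ and $-\Delta z+z\le a$ weakly in $B_\varrho(x)$, with a constant $a\ge0$, then
\begin{equation}\label{comp}
z(x)\le a+Ce^{-\varrho/\sqrt2}.
\end{equation}
A barrier is $a$ plus a multiple of $\cosh y_1+\cosh y_2$, in coordinates centred at $x$.

\medskip\noindent
Step 1: \emph{The layers are parallel at scale $L$.} Let $\varrho=\alpha^{-1/40}$. Let $\eta$ equal $1$ on $B_\varrho(x)$, vanish outside $B_{\varrho^2}(x)$, and be logarithmic in between. By \eqref{sparse}, $\int|\nabla u|^2|\nabla\eta|^2=o(1/L)$. The last term of \eqref{SZ} is $O(\varrho^4\sqrt\alpha)$, and $\alpha N(|\nabla u|\eta)=O(\alpha L\varrho^8)$. Hence \eqref{LS} gives
\[
\int_{B_\varrho(x)}\cA^2=o(1/L).
\]
Take an arc of $\Gamma$ of length $O(L)$, and average $\nu$ over the normal segments of length one centred on it. On these segments $|\nabla u|\ge c$. So the derivative of the average along the arc has squared $L^2$ norm $o(1/L)$. By the Cauchy--Schwarz inequality, $\nu$ varies by $o(1)$ along the arc.

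It follows that the normals at any two points of $\Gamma$ at distance $O(L)$ agree up to sign and $o(1)$. Otherwise the nearly straight arcs through these points would cross within distance $O(L)$.

\medskip\noindent
Step 2: \emph{Coordinates around one layer.} Fix $x_0\in\Gamma\cap B_{10L}$, if there is such a point. Put $\ell=KM^{-1/2}$ with a constant $K\ge2$, so that $L\ll\ell\ll\alpha^{-1/3}$. Let $\gamma(s)$ be the arclength parametrization of the component of $\Gamma$ with $\gamma(0)=x_0$. If the component is closed, $s$ ranges over a circle. Only $|s|\le2\ell$ will be used.

Let $e(s)$ be the unit vector whose angle is the average of the angle of $\nu\circ\gamma$ over $[s-L,s+L]$. By Step 1, $e=\nu\circ\gamma+o(1)$ and $e'=o(1/L)$. Define
\[
\Phi(s,y)=\gamma(s)+y\,e(s),\qquad|y|<10L.
\]
On each set of diameter $O(L)$, $D\Phi$ is within $o(1)$ of a fixed orthogonal matrix. The map $\Phi$ is injective on $\{|y|\le3\}$, but need not be so on the whole strip. We pull back $u$, $w$ and the Euclidean metric by $\Phi$, keeping the same notation.

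Let $D$ be the open set of $(s,y)$ such that $u(s,\cdot)$ has no zero on the closed segment from $0$ to $y$, except at $0$. By Step 1, $\nu=\pm e(s)+o(1)$ wherever $|u|\le0.9$. So the zeros of $u(s,\cdot)$ are simple and their orientations alternate. The boundary of $D$ inside the strip consists of the zeros adjacent to $0$, and these have $|y|>3$. Consequently,
\begin{equation}\label{opposite}
\nu=-e(s)+o(1)\quad\text{at the points of $\overline D$ with $3<|y|<10L$ and $|u|\le0.9$.}
\end{equation}

Fix $b<\pi$. We claim that at the points of $D$ with $|y|\le5L$ where the angle between $\nu$ and $e(s)$ is at most $b$,
\begin{equation}\label{decay}
|\nabla u|\le C_b\big(e^{-|y|/2}+M\big).
\end{equation}
Let $(s_1,y_1)$ be such a point with $|y_1|>4$. Let $\xi$ be the unit vector bisecting the angle between $\nu$ and $e(s_1)$, so that $\xi\cdot\nu=\xi\cdot e(s_1)\ge\cos(b/2)$. Consider $z=(\partial_\xi u)^+1_D$ in the disc of radius $|y_1|-3$ around $(s_1,y_1)$. By \eqref{opposite}, $z$ vanishes near $\partial D$ and is positive only where $f'(u)\ge1$. Thus \eqref{lin} gives $-\Delta z+z\le M$ weakly, and \eqref{comp} proves \eqref{decay}.

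\medskip\noindent
Step 3: \emph{Two functions of the angle.} Write $\nu=(\cos\omega,\sin\omega)$ and $\beta(s)=\frac12\int_{-1}^1\omega(s,y)\,dy$, using a continuous branch of $\omega$. Then $\beta$ is within $o(1)$ of the angle of $e$, and
\begin{equation}\label{beta}
\beta'(s)^2\le C\int_{-1}^1\cA^2\,dy,\qquad\cA=|\nabla u||\nabla\omega|.
\end{equation}
For $\delta\in(0,1)$, put $G_0(\omega)=(\delta+\sin^2(\omega/2))^{1/2}$ and $H_0(\omega)=\frac58\sin\omega$. Since $G_0'^2\le\frac14\cos^2(\omega/2)$, a direct computation gives
\begin{equation}\label{GH0}
G_0'^2-G_0^2-H_0'\le-\tfrac38,\qquad G_0^2\cos\omega-H_0\sin\omega\le\delta-\tfrac12(1-\cos\omega).
\end{equation}
We now modify these functions so that they vanish on the neighbouring layers, while keeping the first inequality. Let $t=\omega-\beta\in(-\pi,\pi]$, and let $\tau>0$ be small. Put $(G,H)=(G_0(\omega),H_0(\omega))$ for $|t|\le\tau$, and $G=H=0$ for $|t|\ge\pi-\tau$. In between, with $\pm$ the sign of $t$, put
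\begin{align*}
G&=G_0(\beta\pm\tau)\,\frac{\sin(\tau+|t|)}{\sin2\tau},\\
H&=G\,\partial_\omega G+\big(H_0(\beta\pm\tau)\mp G_0(\beta\pm\tau)^2\cot2\tau\big)\frac{\pi-\tau-|t|}{\pi-2\tau}.
\end{align*}
Then $G\ge0$ and $H$ are Lipschitz functions of $(\omega,\beta)$. In the intermediate range $\partial_\omega^2G=-G$, so that
\[
(\partial_\omega G)^2-G^2-\partial_\omega H=\frac{\pm H_0(\beta\pm\tau)-G_0(\beta\pm\tau)^2\cot2\tau}{\pi-2\tau}\le\frac{1-\delta\cot2\tau}{\pi-2\tau}.
\]
We fix $\tau=\tau(\delta)$ so small that
\begin{equation}\label{GH}
(\partial_\omega G)^2-G^2-\partial_\omega H\le-\tfrac38\qquad\text{for }|t|<\pi-\tau.
\end{equation}

\medskip\noindent
Step 4: \emph{The test function.} If the curve is closed and has length at most $2\ell$, let $\chi_1\equiv1$. Otherwise let $\chi_1(s)=(1-|s|/\ell)^+$. Put
\[
\chi=\chi_1(s)\min\{1,(5-|y|/L)^+\},\qquad\tilde\zeta=|\nabla u|\,\chi\,G\,1_D.
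\]
By \eqref{opposite}, $G$ and $H$ vanish near the boundary of $D$ inside the strip. Hence $\tilde\zeta$ is Lipschitz with compact support. By \eqref{lin} and Lemma \ref{maxpoint}, the smooth field $|\nabla u|^2\nabla\omega=\partial_1u\nabla\partial_2u-\partial_2u\nabla\partial_1u$ satisfies
\[
\nabla\cdot(|\nabla u|^2\nabla\omega)=\partial_2u\,\partial_1w-\partial_1u\,\partial_2w=M|\nabla u|(\sin\omega+o(1)).
\]
For constant $w$, this is the equation used by Farina \cite{Farina}. Test it with $\chi^2H1_D$ and combine the result with \eqref{SZ} for $\eta=\chi G1_D$. We obtain
\begin{align}
Q(\tilde\zeta)={}&\int_\Sigma|\nabla u|^2\Big[|\nabla(\chi G)|^2-\chi^2G^2|\nabla\omega|^2-\nabla\omega\cdot\nabla(\chi^2H)\Big]\nonumber\\
&+M\int_\Sigma|\nabla u|\chi^2\big(G^2\cos\omega-H\sin\omega+o(1)\big),\label{key}
\end{align}
where $\Sigma=D\cap\{|y|<5L,\ \nabla u\neq0,\ |t|<\pi-\tau\}$. To justify this near critical points of $u$, multiply $\chi$ by $\chi_a=\min\{1,(|\nabla u|/a-1)^+\}$ and let $a\to0$. The functions $|\nabla u||\nabla\chi_a|$ are uniformly bounded and tend to zero pointwise, and $|\nabla u||\nabla\omega|$ is bounded.

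On bounded intervals of $y$ we have $t\to0$ and $|\nabla u|\to q'(y)$. By \eqref{decay} and $ML\to0$, it follows that, uniformly in $s$,
\begin{equation}\label{conc}
\int\big||\nabla u|1_\Sigma-q'(y)\big|\,dy\to0,\qquad\int|\nabla u|\,1_{\Sigma\cap\{|t|\ge\tau\}}\,dy\to0.
\end{equation}

From now on, $c$ and $C$ do not depend on $K$ or $\delta$. Where $|t|<\tau$, the functions $G$ and $H$ do not depend on $\beta$, and they are bounded together with their first derivatives uniformly in $\delta$. By \eqref{GH} and Young's inequality, the bracket in \eqref{key} is therefore at most
\[
-\tfrac14\chi^2|\nabla\omega|^2+C|\nabla\chi|^2\quad\text{if }|t|<\tau,\qquad
C_\delta\big(|\nabla\chi|^2+\chi^2\beta'^2\big)\quad\text{if }|t|\ge\tau.
\]
The negative term controls $\int\chi_1^2\beta'^2ds$ by \eqref{beta}. By \eqref{conc}, the terms with $C_\delta$ acquire a factor $o(1)$ on integration in $y$. The cutoff in $y$ costs $o(M)$ per unit length, by \eqref{decay}. For the last integral in \eqref{key} we use \eqref{conc}, $\int q'=2$ and \eqref{GH0}. Altogether,
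\begin{equation}\label{upper}
Q(\tilde\zeta)\le-\int\chi_1^2\big(c\beta'^2+M(1-\cos\beta)\big)ds+\frac C\ell+C(\delta+o(1))M\ell.
\end{equation}

\medskip\noindent
Step 5: \emph{Return to the plane.} Let $\zeta(x)$ be the maximum of $\tilde\zeta$ over $\Phi^{-1}(x)$, and zero if this set is empty. Locally, $\zeta$ is the maximum of finitely many Lipschitz branches. Where $|u|\le0.9$, a nonzero branch has $|y|\le3$ by \eqref{opposite}, so there is at most one. Elsewhere $f'(u)\ge1$, and every branch contributes a nonnegative integrand to $Q$. Hence $Q(\zeta)\le Q(\tilde\zeta)$.

Moreover, $\|\zeta\|_\infty\le C_\delta$ and $\|\zeta\|_{L^1}\le C_\delta\ell$. Thus $\alpha N(\zeta)\le C_\delta\alpha L\ell^2=o(\sqrt M)$. Now \eqref{LS} and \eqref{upper} give
\begin{equation}\label{MM}
\int\chi_1^2\big(c\beta'^2+M(1-\cos\beta)\big)ds\le\sqrt M\,\Big(\frac CK+CK\delta+o(1)\Big).
\end{equation}
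Suppose that $\cos\beta(0)\le\frac12$. There are two possibilities. Either $\cos\beta\le\frac34$ on an arc of length $M^{-1/2}$ on which $\chi_1\ge\frac12$, or $\cos\beta$ passes from $\frac12$ to $\frac34$ on an arc on which $\chi_1\ge\frac12$. On a closed curve with $\chi_1\equiv1$ the latter always occurs, because $\beta$ makes a full turn. In both cases the left side of \eqref{MM} is at least $c\sqrt M$. In the second case this follows from $c\beta'^2+M/4\ge\sqrt{cM}\,|\beta'|$. Choosing $K$ large and then $\delta$ small gives a contradiction. Therefore $\cos\beta(0)>\frac12$.

Since $x_0$ was arbitrary, $\partial_1u>0$ on $B_{9L}\cap\{|u|\le0.9\}$. So in $B_{9L}$ the function $\rho$ is positive only where $f'(u)\ge1$, and \eqref{lin} gives $-\Delta\rho+\rho\le0$ weakly. By \eqref{comp}, $\sup_{B_1}\rho\le C\alpha^4=o(M)$. This contradicts Lemma \ref{maxpoint}.
\end{proof}

\begin{thm}\label{T3}
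For every $\delta>0$ there is $\alpha_0=\alpha_0(n,m,\delta)>0$ such that, for $\alpha\le\alpha_0$, each $(u,w)\in\cS_\alpha$ satisfies one of the following.
\begin{enumerate}
\item[(a)] $f'(m)>0$ and $(u,w)\equiv(m,f(m))$.
\item[(b)] $\|w\|_\infty\le\delta$, $\fint_B|1-u^2|\le\delta$ for every ball $B$ of radius at least $\alpha^{-1/4}$, and
\[
\|\nabla w\|_\infty\le C(m)\,(\alpha|\log\alpha|)^{2/3}\ \text{ if }n=2,\qquad\|\nabla w\|_\infty\le\delta\sqrt\alpha\ \text{ if }n=3.
\]
\end{enumerate}
\end{thm}
\begin{proof}
We argue along sequences $\alpha\to0$, passing to subsequences as needed.

Step 1: We show that $M=o(\sqrt\alpha)$. By Lemmas \ref{three} and \ref{two}, it remains to exclude the case where $n=2$, \eqref{normal} holds, $M\ge c\sqrt\alpha$ and $w(0)$ has a nonzero limit. The functions $w(R\,\cdot)$ converge in $C^1_{loc}$ to some $W$, and $\partial_1W$ has a positive maximum at $0$. Take a ball around $0$ on which $W\ne0$. By Lemma \ref{AC}(ii) and connectedness, $u(R\,\cdot)\to g(W)$ uniformly on it, where $g$ is the inverse of $f$ on $[1/\sqrt3,\infty)$ or on $(-\infty,-1/\sqrt3]$. Thus $\Delta W=g(W)-m$. Since $\nabla W(0)\ne0$, the value $W(0)$ is interior to the domain of $g$. Hence $\Delta\partial_1W=g'(W)\partial_1W>0$ at $0$, which is impossible at a maximum.

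Step 2: Suppose that $w(x_\alpha)\to c\ne0$ at some points $x_\alpha$. By Step 1, $w\to c$ uniformly on $B_R(x_\alpha)$. By Lemma \ref{AC}(ii) and connectedness, $u$ converges uniformly on these balls to a root of $f=c$ at which $f'\ge0$. The second equation in \eqref{eq} gives
\[
\Big|\fint_{B_R(x_\alpha)}u-m\Big|\le\frac{nM}{\alpha R}\to0.
\]
So this root is $m$. Thus $c=f(m)$, and $f'(m)>0$ by (A2).

This argument applies to every sequence of points, so the only possible limits of values of $w$ are $0$ and $f(m)$. Since $\R^n$ is connected, $w\to f(m)$ uniformly on $\R^n$, and hence $u\to m$ uniformly. Lemma \ref{bounds} gives (a).

Step 3: In the remaining case $\|w\|_\infty\to0$. All local limits then have $c=0$, and Lemma \ref{AC}(iii) gives the bound for $|1-u^2|$. The gradient bounds are those of Lemmas \ref{three} and \ref{two}.
\end{proof}

\subsection{Stable patterns and generic solutions}
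We now return to the container, with $\sigma_r$ and $r$ given by \eqref{sigma} and \eqref{r}.

\begin{thm}\label{T4}
Let (A1)--(A2) hold and $\kappa\in(0,1)$. There is $\alpha_0=\alpha_0(n,m,\kappa)>0$, and for each $\alpha\le\alpha_0$ there is $\Lambda_0=\Lambda_0(\alpha,m,\kappa,\Omega_0)$, with the following property. If $\Lambda\ge\Lambda_0$, then for every stable equilibrium either $\sigma_r(u)<\kappa$, or $f'(m)>0$ and $u\equiv m$.
\end{thm}
\begin{proof}
Choose $\delta$ and then $\alpha_0$ so small that case (b) of Theorem \ref{T3} gives
\[
\frac{2n\|\nabla w\|_\infty}{\alpha r}+2\delta\le\frac\kappa2,\qquad r\ge\alpha^{-1/4}.
\]
If $f'(m)>0$, then $f(m)\neq0$. In that case we also require that $4\delta<|f(m)|$ and that $f'\ge2\sqrt{\alpha_0}$ on $[m-\delta,m+\delta]$.

Fix $\alpha\le\alpha_0$. Take $\Lambda\to\infty$, stable equilibria $(u,w)$, and points $x\in\overline\Omega$. By Lemma \ref{bounds} and Schauder estimates, a subsequence of the translates by $x$ converges locally, up to the boundary. The limit solves \eqref{eq} in $\R^n$, or in a half-space with Neumann conditions. It satisfies \eqref{LS} there by Lemma \ref{local}. In the case of a half-space, reflect the limit evenly and add the inequalities \eqref{LS} for the two halves. Since $k\geq0$ on the relevant range, we obtain an element of $\cS_\alpha$ in both cases.

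The limit of $\Omega\cap B_r(x)$ has at least half the volume of $B_r$. By the divergence theorem, the mean of $u-m$ on it is at most $2n\|\nabla w\|_\infty/(\alpha r)$ in absolute value. Theorem \ref{T3} therefore shows that, for large $\Lambda$, every $x\in\overline\Omega$ is of one of two types:
\begin{enumerate}
\item[(a)] $f'(m)>0$ and $|u(x)-m|+|w(x)-f(m)|<\delta$;
\item[(b)] $|w(x)|<2\delta$, and the expression in braces in \eqref{sigma} is less than $3\kappa/4$.
\end{enumerate}
The ranges of $w$ for the two types are disjoint, and $\overline\Omega$ is connected. So all points have the same type. Type (a) gives $u\equiv m$ by Lemma \ref{bounds}, and type (b) gives $\sigma_r(u)<\kappa$.
\end{proof}

\begin{thm}\label{T5}
Let (A1)--(A3) hold, with $\alpha\le\alpha_0$ and $\Lambda\ge\Lambda_0$ as in Theorem \ref{T4}. There is an open and dense set $\mathcal O\subset X$ such that, for $(v_0,u_0-m)\in\mathcal O$, the limit $u_\infty$ of the solution of $(\mathcal P)$ satisfies the following.
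\begin{enumerate}
\item[(i)] If $|m|<1/\sqrt3$, then $\sigma_r(u_\infty)<\kappa$.
\item[(ii)] If $1/\sqrt3<|m|<1$, then $\sigma_r(u_\infty)<\kappa$ or $u_\infty\equiv m$.
\end{enumerate}
The same holds for $(\mathcal P_0)$, for an open and dense set of data $u_0$.
\end{thm}
\begin{proof}
By Theorems \ref{T2} and \ref{T4}, the conclusion holds on a residual set. The map from the datum to $u_\infty\in H^3(\Omega)$ is a pointwise limit of continuous maps. By Baire's theorem, it is continuous at each point of a residual set.

Take a datum in both sets. If $\sigma_r(u_\infty)<\kappa$, the same holds for nearby data, since $\sigma_r$ is continuous in the uniform norm. Otherwise $u_\infty\equiv m$ and $f'(m)>0$. By Lemma \ref{bounds}, $m$ is then an isolated equilibrium, so nearby data also converge to $m$. Hence the set of data for which the conclusion holds has dense interior.
\end{proof}

\begin{cor}\label{nucleus}
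Let $1/\sqrt3<|m|<1$ and $\theta=0$. There is $\varphi_0\in C_c^\infty(\R^n)$ of integral zero, depending only on $m$ and $n$, with the following property. Let $\alpha$ be small, let $\Lambda\ge\Lambda_0$, and translate $\varphi_0$ so that its support lies anywhere in $\Omega$. Then $(0,\varphi_0)$ has a neighbourhood in $X$ in which all data from $\mathcal O$ satisfy $\sigma_r(u_\infty)<\kappa$.
\end{cor}
\begin{proof}
Let $m+\varphi_0$ equal $1$ on a ball $B_{\varrho_1}$, equal $-1$ on $B_\varrho\setminus B_{\varrho_1+1}$, and equal $m$ outside $B_{\varrho+1}$, with smooth transitions. For large $\varrho$ we can choose $\varrho_1$ so that $\int\varphi_0=0$. By Poincar\'e's inequality on $B_{\varrho+1}$,
\[
E(m+\varphi_0)-E(m)\le-F(m)|B_\varrho|+C\varrho^{n-1}+C\alpha\varrho^{n+2}.
\]
This is negative for a fixed large $\varrho$ and all small $\alpha$. By \eqref{energy}, solutions starting near $(0,\varphi_0)$ cannot converge to $m$. Apply Theorem \ref{T5}(ii).
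\end{proof}

\begin{remark}
The exponent $1/3$ cannot be lowered. Lamellae of width of order $\alpha^{-1/3}$ show that $\min E\le C\alpha^{1/3}|\Omega|$ for large $\Lambda$, cf.\ \cite{Choksi}. On the other hand, let $\kappa$ be small depending on $m$, and suppose that $\sigma_\varrho(u)<\kappa$ for some $\varrho\le\alpha^{-1/3}$. Apply the $L^1$ Poincar\'e inequality to $\int_0^u\sqrt{2F}$ on disjoint balls of radius $\varrho$. This gives $E(u)\ge c|\Omega|/\varrho$. So for $\theta=0$, on the nonempty open set of data with $\mathcal E<2C\alpha^{1/3}|\Omega|$, the inequality $\sigma_\varrho(u_\infty)<\kappa$ requires $\varrho\ge c\alpha^{-1/3}$.
\end{remark}

\section*{Future scope}
It remains open whether the logarithm can be removed for $n=2$, and whether the exponent $1/3$ holds for $n=3$. The second question calls for a way to isolate one sheet from a cluster of surfaces. One may also ask whether a generic small control can replace the generic initial datum, and what survives for the coupling of \cite{Kundu}, for which \eqref{energy} is not available.

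\end{document}
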